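\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Qm}{Q_{\mathbf m}}
\DeclareMathOperator{\spn}{sp}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\title{A Short Error Analysis of Q-Learning\\ in Regularized Mean-field Games}
\author{Claude}
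\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main result of Anahtarci, Kariksiz and Saldi on regularized mean-field games: with high probability, their fitted Q-learning algorithm returns a policy that is close to the equilibrium policy and forms an approximate Nash equilibrium of the finite-agent game. We keep the original algorithm, sample sizes and error bound. One coupling inequality controls every population distribution in the argument, and the statistical part needs only Sauer's lemma and the inequalities of Hoeffding and Bernstein. We also state the conditions on the function class that the original leaves implicit, and we correct the initial-error term in its bound for the state-measure, which is false as printed.
\end{abstract}

\section{Introduction}

This paper is concerned with the error analysis of a learning algorithm for discounted mean-field games whose reward is regularized by a strongly convex penalty. In such a game, a generic agent optimizes against a fixed distribution of the population. An equilibrium is a distribution that the resulting optimal policy leaves invariant. When the model is available only through a simulator, one can alternate between learning a best response and simulating one step of the population. The question is how far the output of this procedure can be from equilibrium.

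Mean-field games go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. For discrete-time discounted models, existence of equilibria and their relation to finite-agent games are treated in \cite{SBR}. In \cite{GHXZ}, a Q-learning scheme is analyzed under the hypothesis that its operators contract. In \cite{AKS}, Anahtarci, Kariksiz and Saldi derive contraction from regularization in the sense of \cite{GSP} and obtain a finite-sample guarantee for fitted Q-learning. This guarantee, stated there as Theorem~4 and Corollary~1, is our subject.

Later work has refined the contraction conditions or changed the algorithm. Entropy-regularized finite-horizon games are studied in \cite{CK}, and multi-population games in \cite{AB}. In \cite{YCGH}, a better sample complexity is obtained with policy mirror ascent. In \cite{ASAK}, tabular soft Q-learning is analyzed under the average reward criterion. In \cite{YGH}, an exact stationary equilibrium is shown to be an $O(n^{-1/2})$-Nash equilibrium for $n$ agents. We know of no second proof of the guarantee in \cite{AKS}.

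The existing proof is spread over three papers. The contraction is obtained in \cite{AKS} from a chain of Lipschitz estimates, Fenchel duality and a contraction lemma for Markov kernels. The learning errors are quoted from \cite{AKS2}. That analysis follows \cite{AMS}, whose method rests on Pollard's uniform deviation inequality \cite{Pol} and Haussler's covering theorem \cite{Hau}. The Nash property combines several comparisons of value functions with the infinite-population limit theorem of \cite{SBR}.

We use none of these results. Our proof rests on three observations.
\begin{enumerate}
\item The population estimate should be stated for an arbitrary random state-action pair (Proposition~\ref{prop:couple}). It then follows from one coupling, and it covers the exact iteration, the learned iteration, the invariant distribution of the learned policy, and the finite population with a deviating agent.
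\item The fitted functions are Lipschitz, so a fixed grid determines them up to a small uniform error. Sauer's lemma therefore gives a deterministic finite net, and a union bound suffices. No symmetrization or random covering number appears.
\item Every deviation in the finite-agent game can be evaluated by telescoping a single function, the equilibrium value function. No limit is taken.
\end{enumerate}
The shorter argument also needs fewer samples (Remark~\ref{rem:rate}) and gives an explicit number of agents.

Several ingredients are borrowed. The Lipschitz and quadratic growth bounds in Lemma~\ref{lem:reg}, and the outer error recursion, are those of \cite{AKS}; we only shorten their proofs. Proposition~\ref{prop:couple} is a relative of \cite[Lemma~3.2]{YCGH}. The recursion for the empirical distribution is as in \cite{YGH}, and the telescoping is the performance difference identity \cite{KL}. The use of Bernstein's inequality for least squares is classical \cite{GKKW}; for fast rates and uniform nets in fitted Q-iteration, see \cite{CJ,FWXY,HCK}. Passing from integral to uniform errors through Lipschitz continuity comes from \cite{AMS}, and span seminorms are used for mean-field games in \cite{AKS2,ASAK}.

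Our statements differ from the printed ones in two respects. First, \cite{AKS} does not list its conditions on the function class, and the result fails for an arbitrary class. We state these conditions in Section~\ref{sec:learn}. Under them we prove \cite[Corollary~1]{AKS}, which its authors designate as their main result, with all of its constants. Second, the proof of \cite[Theorem~4]{AKS} bounds the contribution of the initial error as if $\|\mu_0-\mu_*\|_1\le 1/(1-K_H)$, where $K_H$ is the contraction constant. This is automatic for $K_H\ge 1/2$, but for small $K_H$ the printed theorem is false (Example~\ref{ex:init}). Theorem~\ref{thm:main} holds for every $\mu_0$ and gives the printed bound whenever that inequality holds.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:op} proves the coupling inequality, and Section~\ref{sec:finite} applies it to finitely many agents. Section~\ref{sec:learn} analyzes the algorithm. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:conc} some closing comments. Proofs of the auxiliary results are collected in the Appendix.

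\medskip
\noindent\textbf{Notation.}
We write $\cP(\sE)$ for the probability distributions on a finite set $\sE$, $\delta_e$ for the point mass at $e$, and $\spn(g)\coloneqq\sup g-\inf g$. For $\mu,\hat\mu\in\cP(\sE)$, centering $g$ gives
\begin{equation}\label{eq:span}
|\langle g,\mu-\hat\mu\rangle|\le\tfrac12\spn(g)\,\|\mu-\hat\mu\|_1 .
\end{equation}
An \emph{optimal coupling} is a pair $e\sim\mu$, $\hat e\sim\hat\mu$ with $\Pr(e\ne\hat e)=\frac12\|\mu-\hat\mu\|_1$; one always exists. We put $Q_{\max}(x)\coloneqq\sup_uQ(x,u)$ and $t^+\coloneqq\max\{t,0\}$. The pseudo-dimension $V_{\mathcal G}$ of a function class $\mathcal G$ is the VC dimension of the sets $\{(z,t):g(z)\ge t\}$, $g\in\mathcal G$.

\section{Mean-Field Games}\label{sec:model}

The game has a finite state space $\sX$, a finite action space $\sA$ with $d\coloneqq|\sA|$, a transition probability $p(\cdot|x,a,\mu)$ and a reward $r(x,a,\mu)\ge0$. The state-measure $\mu\in\cP(\sX)$ describes the population.

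\begin{assumption}\label{as1}
For all $(x,a,\mu)$ and $(\hat x,\hat a,\hat\mu)$,
\begin{align*}
|r(x,a,\mu)-r(\hat x,\hat a,\hat\mu)|&\le L_1\bigl(1_{\{x\ne\hat x\}}+2\cdot1_{\{a\ne\hat a\}}+\|\mu-\hat\mu\|_1\bigr),\\
\|p(\cdot|x,a,\mu)-p(\cdot|\hat x,\hat a,\hat\mu)\|_1&\le K_1\bigl(1_{\{x\ne\hat x\}}+2\cdot1_{\{a\ne\hat a\}}+\|\mu-\hat\mu\|_1\bigr).
\end{align*}
\end{assumption}

Agents choose mixed actions $u\in\sU\coloneqq\cP(\sA)$, and $\sU$ carries the $l_1$-norm. Let $R(x,u,\mu)$ and $P(\cdot|x,u,\mu)$ be the averages of $r$ and $p$ over $a\sim u$. Averaging Assumption~\ref{as1} over an optimal coupling of $u$ and $\hat u$ gives
\begin{equation}\label{eq:P}
\|P(\cdot|x,u,\mu)-P(\cdot|\hat x,\hat u,\hat\mu)\|_1\le K_1\bigl(1_{\{x\ne\hat x\}}+\|u-\hat u\|_1+\|\mu-\hat\mu\|_1\bigr).
\end{equation}
A policy is a map $\pi:\sX\to\sU$, and $\|\pi-\hat\pi\|\coloneqq\max_x\|\pi(x)-\hat\pi(x)\|_1$. One step of the population under $\pi$ is
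\[
\Gamma(\mu,\pi)\coloneqq\sum_xP(\cdot|x,\pi(x),\mu)\,\mu(x).
\]
We call $\mu$ \emph{invariant} for $\pi$ if $\Gamma(\mu,\pi)=\mu$.

\subsection{Regularized Mean-Field Games}

Let $\Omega:\sU\to\R$ be $L_{\reg}$-Lipschitz\footnote{Finiteness of $L_{\reg}$ is also used in \cite{AKS}. Without it, the sample size required there is infinite.} and $\rho$-strongly convex, so that for $t\in[0,1]$
\[
\Omega((1-t)u+t\hat u)\le(1-t)\Omega(u)+t\,\Omega(\hat u)-\tfrac\rho2\,t(1-t)\|u-\hat u\|_1^2 .
\]
Put $R^{\reg}(x,u,\mu)\coloneqq R(x,u,\mu)-\Omega(u)$. Given $\mu$, the agent maximizes $\Ex\sum_{t\ge0}\beta^tR^{\reg}(x_t,u_t,\mu)$, where $\beta\in(0,1)$ and $x_{t+1}\sim P(\cdot|x_t,u_t,\mu)$.

\begin{definition}
A \emph{regularized mean-field equilibrium} is a pair $(\pi_*,\mu_*)$ such that $\pi_*$ is optimal for $\mu_*$ from every initial state and $\mu_*$ is invariant for $\pi_*$.
\end{definition}

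We recall the basic facts of discounted dynamic programming \cite[Chapter~6]{Put}. The Bellman operator
\[
L_\mu Q(x,u)\coloneqq R^{\reg}(x,u,\mu)+\beta\sum_yQ_{\max}(y)\,P(y|x,u,\mu)
\]
has a unique bounded fixed point $Q^*_\mu$, and $|Q^*_\mu|\le\Qm\coloneqq\|R^{\reg}\|_\infty/(1-\beta)$. A policy is optimal exactly when it maximizes $Q^*_\mu(x,\cdot)$ at every $x$. Writing $v_\mu\coloneqq Q^*_{\mu,\max}$, we have
\begin{equation}\label{eq:q}
Q^*_\mu(x,u)=\langle q_\mu(x,\cdot),u\rangle-\Omega(u),\qquad
q_\mu(x,a)\coloneqq r(x,a,\mu)+\beta\sum_yv_\mu(y)\,p(y|x,a,\mu).
\end{equation}
Thus $Q^*_\mu(x,\cdot)$ is strongly concave, and the optimal policy $f_\mu$ is unique.

\section{Mean-Field Equilibrium Operator}\label{sec:op}

In this section, we study the operator $H(\mu)\coloneqq\Gamma(\mu,f_\mu)$, whose fixed points are the equilibrium state-measures. We use the constants
\begin{gather*}
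K_{\Lip}\coloneqq\frac{L_1}{1-\beta K_1/2},\qquad K_{H_1}\coloneqq\frac{K_{\Lip}}{1-\beta},\qquad \ell\coloneqq K_{\Lip}+L_{\reg},\\
C_1\coloneqq\frac{3K_1}2+\frac{K_1K_{H_1}}{2\rho},\qquad
K_H\coloneqq C_1+\frac{K_1K_{H_1}}\rho=\frac{3K_1}2\Bigl(1+\frac{K_{H_1}}\rho\Bigr).
\end{gather*}

\begin{assumption}\label{as2}
$K_{\Lip}>0$ and $K_H<1$.
\end{assumption}

Assumptions~\ref{as1} and~\ref{as2} are those of \cite{AKS}, and they are in force from now on.

\begin{lemma}\label{lem:reg}
For all $x,\hat x,u,\mu,\hat\mu$, the following hold.
\begin{itemize}
\item[(a)] $\spn(v_\mu)\le K_{\Lip}$, and $Q^*_\mu(x,\cdot)$ is $\ell$-Lipschitz.
\item[(b)] $\frac\rho2\|u-f_\mu(x)\|_1^2\le\min\{v_\mu(x)-Q^*_\mu(x,u),\ \ell\}$.
\item[(c)] $\|f_\mu(x)-f_{\hat\mu}(\hat x)\|_1\le\frac{K_{H_1}}\rho\bigl(1_{\{x\ne\hat x\}}+\|\mu-\hat\mu\|_1\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:reg}.
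\end{proof}

The next inequality is the only comparison of population dynamics that we need. The action in it does not have to be a function of the state.

\begin{proposition}\label{prop:couple}
Let $(x,u)$ be a random element of $\sX\times\sU$ with $x\sim\mu$. Then, for every $\hat\mu$,
\[
\bigl\|\Ex P(\cdot|x,u,\mu)-H(\hat\mu)\bigr\|_1\le K_1\,\Ex\|u-f_{\hat\mu}(x)\|_1+C_1\|\mu-\hat\mu\|_1 .
\]
\end{proposition}

\begin{proof}
Couple $\hat x\sim\hat\mu$ optimally with $x$. Then $H(\hat\mu)=\Ex P(\cdot|\hat x,f_{\hat\mu}(\hat x),\hat\mu)$. By \eqref{eq:P} and Lemma~\ref{lem:reg}(c), the left side is at most
\[
K_1\,\Ex\Bigl[\|u-f_{\hat\mu}(x)\|_1+\Bigl(1+\frac{K_{H_1}}\rho\Bigr)1_{\{x\ne\hat x\}}+\|\mu-\hat\mu\|_1\Bigr].
\]
Now use $\Pr(x\ne\hat x)=\frac12\|\mu-\hat\mu\|_1$.
\end{proof}

Taking $u=\pi(x)$ and using Lemma~\ref{lem:reg}(c) to replace $f_{\hat\mu}$ by $f_\mu$, we get
\begin{equation}\label{eq:step}
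\|\Gamma(\mu,\pi)-H(\hat\mu)\|_1\le K_1\|\pi-f_\mu\|+K_H\|\mu-\hat\mu\|_1 .
\end{equation}
For $\pi=f_\mu$, this says that $H$ is a $K_H$-contraction. Let $\mu_*$ be its fixed point and $\pi_*\coloneqq f_{\mu_*}$. Then $(\pi_*,\mu_*)$ is the unique regularized mean-field equilibrium.

\section{Finite Agent Game}\label{sec:finite}

Consider $n$ agents with states $x^i_t$ and actions $u^i_t$, and let $e_t\coloneqq\frac1n\sum_i\delta_{x^i_t}$. The initial states are i.i.d. Given the past, the next states are independent, with $x^i_{t+1}\sim P(\cdot|x^i_t,u^i_t,e_t)$. Agent~$i$ earns $\Ex\sum_t\beta^tR^{\reg}(x^i_t,u^i_t,e_t)$.

\begin{definition}
A tuple of policies is a \emph{$\sigma$-Nash equilibrium} if no agent can gain more than $\sigma$ by changing only its own policy.
\end{definition}

Define
\[
\tau\coloneqq\frac1{1-\beta}\Bigl(\frac{2K_1K_{\Lip}}{1-C_1}+\ell\Bigr),\qquad
\sigma_n\coloneqq\frac{6K_{\Lip}}{(1-\beta)(1-C_1)}\sqrt{\frac{|\sX|}n}.
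\]
Since $L_1+\beta K_1K_{\Lip}/2=K_{\Lip}$, this $\tau$ is the constant in \cite[Theorem~1]{AKS}.

\begin{theorem}\label{thm:nash}
Let $\|\pi-\pi_*\|\le\kappa$, and let the law of the initial states be invariant for $\pi$. Then, for every $n$, the tuple $(\pi,\dots,\pi)$ is a $(\tau\kappa+\sigma_n)$-Nash equilibrium.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:nash}.
\end{proof}

\section{Q-Learning Algorithm}\label{sec:learn}

In this section, we recall the algorithm of \cite{AKS} and bound its error. Identify $\sU$ with a subset of $\R^{d-1}$ by dropping the last coordinate, and let $m$ be Lebesgue measure there. States are sampled from a distribution $\nu$ of full support, and actions from a density $\pi_b(x,\cdot)$ with $\pi_{\min}\coloneqq\inf\pi_b>0$. Put
\begin{gather*}
w(x,u)\coloneqq\frac1{m(\sU)\pi_b(x,u)},\qquad C\coloneqq\frac{4\Qm^2}{m(\sU)\pi_{\min}}\ge4\Qm^2,\qquad \xi_0\coloneqq\frac1{\sqrt{\min_x\nu(x)}},\\
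\|g\|_\nu^2\coloneqq\sum_x\nu(x)\int_{\sU}g(x,u)^2\,\frac{m(du)}{m(\sU)} .
\end{gather*}
The Q-functions are fitted in a class $\F$ of functions on $\sX\times\sU$ with finite pseudo-dimension.

\begin{algo}\label{alg}
The inputs are $\mu_0$ and positive integers $K,L,N,M$. For $k=0,\dots,K$, do the following with fresh samples.
\begin{enumerate}
\item Draw $N$ i.i.d.\ triples $x_t\sim\nu$, $u_t\sim\pi_b(x_t,\cdot)$, $y_t\sim P(\cdot|x_t,u_t,\mu_k)$. Set $Q_0=0$. For $l=0,\dots,L-1$, let $Q_{l+1}$ minimize over $f\in\F$ the quantity
\[
\frac1N\sum_{t=1}^Nw(x_t,u_t)\bigl(f(x_t,u_t)-R^{\reg}(x_t,u_t,\mu_k)-\beta Q_{l,\max}(y_t)\bigr)^2 .
\]
Let $\pi_k(x)$ maximize $Q_L(x,\cdot)$.
\item If $k<K$, draw $M$ i.i.d.\ samples from $P(\cdot|x,\pi_k(x),\mu_k)$ for each $x$, with empirical distribution $P_M(\cdot|x)$. Set $\mu_{k+1}\coloneqq\sum_xP_M(\cdot|x)\,\mu_k(x)$.
\end{enumerate}
\end{algo}

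As usual, the optimizers are taken to exist and to be chosen measurably. Ties may be broken in any way.

\begin{assumption}\label{as3}
Every $f\in\F$ satisfies $|f|\le\Qm$ and is $\ell$-Lipschitz in $u$.
\end{assumption}

The representation error of the class is
\[
E(\F)\coloneqq\sup_\mu\ \sup_{Q\in\F\cup\{0\}}\ \inf_{f\in\F}\|f-L_\mu Q\|_\nu .
\]

\begin{remark}\label{rem:class}
Assumption~\ref{as3} is implicit in \cite{AKS}. That paper takes its bound for Step~1, with constants built from $\Qm$ and $\ell$, from \cite{AKS2}, where the Q-functions are bounded, Lipschitz and strongly convex. We need no convexity or concavity in $\F$. We have also written the starting point $Q_0=0$ into $E(\F)$, since the algorithm fits $L_\mu0$ too. This changes nothing if $\F$ contains $0$ or all the functions $L_\mu0$, as do the three kinds of classes proposed in \cite{AKS}. Examples~\ref{ex:lip} and~\ref{ex:zero} show that neither the Lipschitz condition nor the starting point can be left out.
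\end{remark}

Two lemmas, both under Assumption~\ref{as3} and for $d\ge2$, describe Step~1. The first says that every fit is nearly optimal in $\|\cdot\|_\nu$. For $\eta>0$ and $\delta\in(0,1)$, put
\[
T\coloneqq\frac C{\eta^2},\qquad G\coloneqq\Bigl\lceil32\,T\Bigl(1+\frac{4d\ell}{\Qm}\Bigr)\Bigr\rceil,\qquad
m_0(\eta,\delta)\coloneqq134\,T\ln\frac{2\,(3|\sX|G^d)^{2V_\F}}\delta .
\]

\begin{lemma}\label{lem:fit}
Run Step~1 at a fixed $\mu$ with $N\ge m_0(\eta,\delta)$. With probability at least $1-\delta$, we have $\|Q_{l+1}-L_\mu Q_l\|_\nu<E(\F)+\eta$ for all $l$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:fit}.
\end{proof}

The second turns such a fit into a step of approximate value iteration. Put
\[
\psi(h)\coloneqq\biggl(\frac{4\,h^{d+1}}{d(d+1)\,\xi_0^2\,(4\ell)^{d-1}}\biggr)^{1/2}.
\]

\begin{lemma}\label{lem:span}
Let $f\in\F$, $Q\in\F\cup\{0\}$ and $0<h\le2\ell$. If $\|f-L_\mu Q\|_\nu<\psi(h)$, then
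\[
\spn(f-Q^*_\mu)\le\beta\spn(Q-Q^*_\mu)+2h .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:span}.
\end{proof}

We now recall the constants of \cite{AKS}. Let $\alpha>0$ be such that $m(B\cap\sU)\ge\min\{\alpha\,m(B),m(\sU)\}$ for every $l_1$-ball $B\subset\R^{d-1}$ centered in $\sU$. With $\F_{\max}\coloneqq\{f_{\max}:f\in\F\}$ and $V\coloneqq V_\F+V_{\F_{\max}}$, put\footnote{In \cite{AKS}, $C$ and $\Upsilon$ are written in terms of $L_{\mathbf m}=(1+\beta)\Qm+\|R^{\reg}\|_\infty$, which equals $2\Qm$.}
\begin{gather*}
\Lambda\coloneqq\frac1{1-\beta}\biggl[\frac{m(\sU)\,d!\,\xi_0}{\alpha\,(2/\ell)^{d-1}}\biggr]^{1/d},\qquad \Delta\coloneqq\Lambda\,E(\F)^{1/d},\\
\Upsilon\coloneqq8e^2(V_\F+1)(V_{\F_{\max}}+1)\bigl(32e(1+\beta)C\bigr)^V,\\
m_1(\varepsilon,\delta,L)\coloneqq512\,C^2\Bigl(\frac{2\Lambda}\varepsilon\Bigr)^{4d}\ln\biggl(\frac{\Upsilon L}\delta\Bigl(\frac{2\Lambda}\varepsilon\Bigr)^{2Vd}\biggr),\qquad
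m_2(\varepsilon,\delta)\coloneqq\frac{|\sX|^2}{\varepsilon^2}\ln\frac{2|\sX|^2}\delta .
\end{gather*}
The next lemma is a calculation whose only purpose is to express our bounds in these constants.

\begin{lemma}\label{lem:const}
Let $\varepsilon_1>0$ and $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:range}
d\ge2\qquad\text{and}\qquad\varepsilon_1+\Delta<\min\{\ell/2,\ \Qm\}.
\end{equation}
Then $\eta\coloneqq\frac14\bigl(\frac{\varepsilon_1}{2\Lambda}\bigr)^d$ and $h\coloneqq(1-\beta)\bigl(\frac{11}{12}\Delta+\frac16\varepsilon_1\bigr)$ satisfy
\[
h\le2\ell,\qquad E(\F)+\eta\le\psi(h),\qquad m_0(\eta,\delta)\le m_1(\varepsilon_1,\delta,L).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:const}.
\end{proof}

We first bound the error of the state-measure. The main result will follow as a corollary.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as1}--\ref{as3} hold, let $(\varepsilon,\delta)\in(0,1)^2$, and put
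\[
\theta\coloneqq\frac4\rho,\qquad\varepsilon_1\coloneqq\frac{(1-K_H)^2\varepsilon^2}{16\,\theta K_1^2},\qquad\varepsilon_2\coloneqq\frac{(1-K_H)\varepsilon}4 .
\]
Run Algorithm~\ref{alg} with
\begin{equation}\label{eq:inputs}
\frac{K_H^K}{1-K_H}\le\frac\varepsilon2,\quad\frac{\beta^L\Qm}{1-\beta}\le\frac{\varepsilon_1}2,\quad
N\ge m_1\Bigl(\varepsilon_1,\frac\delta{2K},L\Bigr),\quad M\ge m_2\Bigl(\varepsilon_2,\frac\delta{2K}\Bigr).
\end{equation}
With probability at least $1-\delta$,
\[
\|\mu_K-\mu_*\|_1\le\frac{K_1\sqrt{\theta\Delta}}{1-K_H}+\frac\varepsilon2+K_H^K\|\mu_0-\mu_*\|_1 .
\]
If $\|\mu_0-\mu_*\|_1\le1/(1-K_H)$, which is automatic for $K_H\ge1/2$, this gives
\begin{equation}\label{eq:printed}
\|\mu_K-\mu_*\|_1\le\frac{K_1\sqrt{\theta\Delta}}{1-K_H}+\varepsilon .
\end{equation}
For $K_H<1/2$, it gives \eqref{eq:printed} for every $\mu_0$ once $K$ exceeds its least value allowed by \eqref{eq:inputs}.
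\end{theorem}

\begin{proof}
Put $b_0\coloneqq\sqrt{\theta\Delta}$, $b_1\coloneqq\sqrt{\theta\varepsilon_1}=\varepsilon_2/K_1$ and $b\coloneqq(b_0^2+b_1^2)^{1/2}$. Let $\bar b\coloneqq(\frac{11}{12}b_0^2+\frac23b_1^2)^{1/2}$ if \eqref{eq:range} holds, and $\bar b\coloneqq b$ otherwise. We claim that each of the bounds
\begin{equation}\label{eq:events}
\|\pi_k-f_{\mu_k}\|\le\bar b,\qquad\|\mu_{k+1}-\Gamma(\mu_k,\pi_k)\|_1\le\varepsilon_2/\sqrt2
\end{equation}
fails with probability at most $\delta/(2K)$, conditionally on the preceding steps of the algorithm.

If \eqref{eq:range} fails, then every policy is within $b$ of every $f_\mu$. Indeed, either $\sU$ is a single point, or Lemma~\ref{lem:reg}(b) bounds the squared distance by $\theta\min\{\Qm,\ell/2\}\le b^2$. If \eqref{eq:range} holds, Lemmas~\ref{lem:fit}--\ref{lem:const} give, with the required probability,
\[
\spn(Q_L-Q^*_{\mu_k})\le2\beta^L\Qm+\frac{2h}{1-\beta}\le\frac{11}6\Delta+\frac43\varepsilon_1=\frac\rho2\,\bar b^2 .
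\]
Since $\pi_k(x)$ maximizes $Q_L(x,\cdot)$, this span bounds $v_{\mu_k}(x)-Q^*_{\mu_k}(x,\pi_k(x))$. Lemma~\ref{lem:reg}(b) now gives the first bound in \eqref{eq:events}. For the second, Hoeffding's inequality shows that each of the $|\sX|^2$ entries of $P_M$ is off by more than $\varepsilon_2/(\sqrt2\,|\sX|)$ with probability at most $2e^{-M\varepsilon_2^2/|\sX|^2}\le\delta/(2K|\sX|^2)$. This proves the claim.

With probability at least $1-\delta$, therefore, \eqref{eq:events} holds for all $k<K$. Then \eqref{eq:step} gives $\|\mu_{k+1}-\mu_*\|_1\le K_H\|\mu_k-\mu_*\|_1+K_1(\bar b+b_1/\sqrt2)$, and hence
\begin{equation}\label{eq:final}
\|\mu_K-\mu_*\|_1\le K_H^K\|\mu_0-\mu_*\|_1+\frac{K_1(\bar b+b_1/\sqrt2)}{1-K_H}.
\end{equation}
The first assertion follows from $\bar b\le b_0+b_1$ and $K_1b_1/(1-K_H)=\varepsilon/4$. The others follow from the condition on $K$, using $2K_H^K\le K_H^{K-1}$ when $K_H<1/2$.
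\end{proof}

We can now prove the main result of \cite{AKS}. It needs no restriction on $\mu_0$ and no extra iteration.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as1}--\ref{as3} and \eqref{eq:inputs} hold. With probability at least $1-\delta(1+\frac1{2K})$,
\[
\|\pi_K-\pi_*\|\le\kappa(\varepsilon,\Delta)\coloneqq
\sqrt{\theta\biggl(\varepsilon_1+\Delta+K_{H_1}\Bigl(\frac{K_1\sqrt{\theta\Delta}}{1-K_H}+\varepsilon\Bigr)\biggr)} .
\]
On this event, if the initial law of the agents is invariant for $\pi_K$, then $(\pi_K,\dots,\pi_K)$ is a $(\tau\kappa(\varepsilon,\Delta)+\sigma)$-Nash equilibrium for every $\sigma>0$ and all $n$ large enough that $\sigma_n\le\sigma$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:nash}, it suffices to bound $z\coloneqq\|\pi_K-\pi_*\|$. Let $S$ be the right side of \eqref{eq:printed} and $\lambda\coloneqq K_{H_1}/\rho$, so that $\kappa(\varepsilon,\Delta)^2=b^2+4\lambda S$. It is enough to prove
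\begin{equation}\label{eq:linear}
z\le b+\lambda S,
\end{equation}
because $z\le2$ implies $z^2-b^2\le4(z-b)^+$. If \eqref{eq:range} fails, we saw that $z\le b$, so assume \eqref{eq:range}.

Add the first bound in \eqref{eq:events} for $k=K$ to the event of the preceding proof. This costs probability $\delta/(2K)$. By Lemma~\ref{lem:reg}(c), $z\le\bar b+\lambda\|\mu_K-\mu_*\|_1$, which already gives \eqref{eq:linear} when \eqref{eq:printed} holds.

In general, the gap between $\bar b$ and $b$ absorbs the initial error. We have $\bar b\le b-b_1/7$, since $b^2-\bar b^2=\frac1{12}b^2+\frac14b_1^2\ge\frac27bb_1$. Inserting $\bar b\le b_0+\frac67b_1$, $1/\sqrt2\le\frac57$ and $2K_H^K\le(1-K_H)\varepsilon$ into \eqref{eq:final} gives $\|\mu_K-\mu_*\|_1\le S+(\frac{11}{28}-K_H)\varepsilon$. Finally, $K_1\lambda\le\frac23K_H$ and $\varepsilon=4K_1b_1/(1-K_H)$, so
\[
\lambda\Bigl(\frac{11}{28}-K_H\Bigr)\varepsilon\le\frac{8K_H(\frac{11}{28}-K_H)^+}{3(1-K_H)}\,b_1\le\frac{b_1}7 .
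\]
The last step holds because $56t^2-25t+3>0$ for all real $t$. This proves \eqref{eq:linear}.
\end{proof}

\begin{remark}\label{rem:rate}
Appendix~\ref{app:const} shows that $E(\F)+\eta\le\psi(h)$ also holds for $\eta=\psi((1-\beta)\varepsilon_1/6)$. Both results therefore remain true with $m_1$ replaced by $m_0(\eta,\delta/(2K))$ for this $\eta$. Up to logarithms, the sample size drops from order $\varepsilon_1^{-4d}$ to order $\varepsilon_1^{-(d+1)}$. It no longer involves $L$ or $V_{\F_{\max}}$.
\end{remark}

\section{Examples}\label{sec:ex}

In this section, we justify our departures from the printed statements. Nothing here is used in the proofs. Let $\sX=\sA=\{0,1\}$, $c\in(0,\frac12]$, and
\[
r\equiv1,\qquad\Omega(u)=2\bigl(u(1)-\tfrac12\bigr)^2,\qquad p(1|x,a,\mu)=\tfrac c3\bigl(x+2\mu(1)\bigr).
\]
Then $\rho=L_{\reg}=1$, $K_1=2c/3$, and any $L_1>0$ is admissible in Assumption~\ref{as1}. Moreover, $\Qm=1/(1-\beta)$, $Q^*_\mu=\Qm-\Omega$, $\pi_*(x)$ is uniform, and $\mu_*=\delta_0$. The class $\F_0=\{t-\Omega:1\le t\le\Qm\}$ satisfies Assumption~\ref{as3} and has $\Delta=0$.

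\begin{example}[\eqref{eq:inputs} alone does not imply \eqref{eq:printed}]\label{ex:init}
Use $\F_0$, and choose $L_1$ so that $K_H=c(1+c)$. Take $\mu_0=\delta_1$, $K=1$, $\delta=\frac14$, $\varepsilon=2K_H/(1-K_H)$ and the least admissible $M$. As $c\to0$, we have $\varepsilon=2c+O(c^2)$, and $M$ is of order $c^{-2}$. Whatever Step~1 returns, $\|\mu_1-\mu_*\|_1=2Y/M$, where $Y$ is binomial with parameters $M$ and $c$. So \eqref{eq:printed} fails when $Y>M\varepsilon/2=Mc+O(1)$. Since the variance of $Y$ tends to infinity, the central limit theorem shows that the failure probability tends to $\frac12>\delta$.
\end{example}

\begin{example}[$\F$ cannot be arbitrary]\label{ex:lip}
Redefine every member of $\F_0$ to equal $\Qm$ at $u=\delta_0$ and $0$ at the uniform $u$. These changes are invisible to $\|\cdot\|_\nu$, and still $\Delta=0$. Now $\pi_K(x)=\delta_0$ always. Hence $\|\pi_K-\pi_*\|=1$, whereas $\kappa(\varepsilon,0)\to0$ as $\varepsilon\to0$.
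\end{example}

\begin{example}[$E(\F)$ must account for $Q_0=0$]\label{ex:zero}
Fix $c$, let $\beta\to0$, and take $L_1=\beta$, $L=1$ and $\varepsilon_1=2\beta/(1-\beta)^2$. Then $\kappa(\varepsilon,0)^2=O(\beta)$. Pick $u'$ with $\Omega(u')=\beta^{3/4}$, and let $\F=\{Q^*_\mu,f\}$ with $f(x,u)=\max\{1-\Omega(u),\ \Qm-\|u-u'\|_1\}$. Assumption~\ref{as3} holds. The operator $L_\mu$ maps both members to $Q^*_\mu$, so omitting $Q=0$ would give $\Delta=0$. However, $f-L_\mu0$ is a spike of height and width $O(\beta^{3/4})$. Thus $\|f-L_\mu0\|_\nu=O(\beta^{9/8})$, while $\|Q^*_\mu-L_\mu0\|_\nu\ge\beta$. For small $\beta$, Step~1 therefore selects $f$ with probability tending to one as $N\to\infty$. In that case $\|\pi_K-\pi_*\|^2=2\beta^{3/4}>\kappa(\varepsilon,0)^2$.
\end{example}

\section{Conclusion}\label{sec:conc}

We have derived the learning guarantee of \cite{AKS} from one coupling inequality, a union bound over a fixed net, and a telescoping sum. The argument keeps the original constants, lowers the required sample size, and quantifies the number of agents.

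The exponent of the sample size still grows with $|\sA|$, because a general class $\F$ ignores the structure \eqref{eq:q}. A natural next question is which nonlinear classes retain enough of this structure to avoid that growth.

\section{Appendix}

\subsection{Three Classical Inequalities}

Let $\bar Z$ be the average of $N$ i.i.d.\ copies of $Z$, and let $t>0$.
\begin{itemize}
\item \emph{Hoeffding} \cite[Chapter~2]{BLM}. If $0\le Z\le1$, then $\Pr(|\bar Z-\Ex Z|\ge t)\le2e^{-2Nt^2}$.
\item \emph{Bernstein} \cite[Chapter~2]{BLM}. If $|Z|\le c$, then $\Pr(\bar Z\le\Ex Z-t)\le\exp\bigl(-\frac{Nt^2}{2\Ex Z^2+2ct/3}\bigr)$.
\item \emph{Sauer} \cite{Sau}. A family of sets of VC dimension $V$ has at most $(j+1)^V$ distinct intersections with a set of $j$ points.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

Put $A\coloneqq L_1+\frac{\beta K_1}2\spn(v_\mu)$. By \eqref{eq:q}, Assumption~\ref{as1} and \eqref{eq:span},
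\begin{equation}\label{eq:master}
|v_\mu(x)-v_{\hat\mu}(\hat x)|\le\|q_\mu(x,\cdot)-q_{\hat\mu}(\hat x,\cdot)\|_\infty
\le A\bigl(1_{\{x\ne\hat x\}}+\|\mu-\hat\mu\|_1\bigr)+\beta\|v_\mu-v_{\hat\mu}\|_\infty .
\end{equation}

(a) Taking $\hat\mu=\mu$ gives $\spn(v_\mu)\le A$, and hence $\spn(v_\mu)\le A\le K_{\Lip}$. Varying the action instead of the state gives $\spn(q_\mu(x,\cdot))\le2A$. By \eqref{eq:span} and \eqref{eq:q}, $Q^*_\mu(x,\cdot)$ is $\ell$-Lipschitz.

(b) Put $z\coloneqq\|u-f_\mu(x)\|_1$ and $g\coloneqq v_\mu(x)-Q^*_\mu(x,u)$. For $0<t<1$, strong concavity and (a) give
\[
tg+\tfrac\rho2t(1-t)z^2\le Q^*_\mu\bigl(x,(1-t)u+tf_\mu(x)\bigr)-Q^*_\mu(x,u)\le\min\{g,\ t\ell z\}.
\]
The first upper bound gives $\frac\rho2tz^2\le g$, so $\frac\rho2z^2\le g$. The second, divided by $t$, gives $g+\frac\rho2z^2\le\ell z$ as $t\to0$. Therefore $\rho z^2\le\ell z\le2\ell$.

(c) Taking $\hat x=x$ in \eqref{eq:master} gives $\|v_\mu-v_{\hat\mu}\|_\infty\le K_{H_1}\|\mu-\hat\mu\|_1$. As $K_{\Lip}+\beta K_{H_1}=K_{H_1}$, the right side of \eqref{eq:master} is at most $K_{H_1}(1_{\{x\ne\hat x\}}+\|\mu-\hat\mu\|_1)$. Let $u=f_\mu(x)$ and $\hat u=f_{\hat\mu}(\hat x)$, and add (b) at $(\mu,x,\hat u)$ to (b) at $(\hat\mu,\hat x,u)$. The regularizer cancels, leaving
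\[
\rho\|u-\hat u\|_1^2\le\langle q_\mu(x,\cdot)-q_{\hat\mu}(\hat x,\cdot),\,u-\hat u\rangle
\le K_{H_1}\bigl(1_{\{x\ne\hat x\}}+\|\mu-\hat\mu\|_1\bigr)\|u-\hat u\|_1 .
\]
This proves (c).\qed

\subsection{Proof of Theorem~\ref{thm:nash}}\label{app:nash}

Let Agent~1 use any policy while the others use $\pi$, and put $s\coloneqq\sqrt{|\sX|/n}$. The empirical distribution $e$ of $n$ independent states satisfies $\operatorname{Var}e(y)\le\Ex e(y)/n$. By Cauchy--Schwarz, $\Ex\|e-\Ex e\|_1\le s$.

We apply Proposition~\ref{prop:couple} twice with $\hat\mu=\mu_*$. First, let $x$ have the invariant initial law $\bar\mu$, and let $u=\pi(x)$. This gives $\|\bar\mu-\mu_*\|_1\le K_1\kappa/(1-C_1)$. Second, condition on the play up to time $t$, and let $(x,u)$ be the state and action of a uniformly chosen agent. Then $x\sim e_t$, the average of $P(\cdot|x,u,e_t)$ is the conditional mean of $e_{t+1}$, and the average of $\|u-\pi_*(x)\|_1$ is at most $\kappa+2/n$. Hence
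\[
\Ex\|e_{t+1}-\mu_*\|_1\le C_1\Ex\|e_t-\mu_*\|_1+K_1(\kappa+2/n)+s .
\]
Since $K_1<1$ and $1/n\le s$, induction gives $\Ex\|e_t-\mu_*\|_1\le D\coloneqq(K_1\kappa+3s)/(1-C_1)$ for all $t$.

Write $v=v_{\mu_*}$ and $(x_t,u_t)=(x^1_t,u^1_t)$. By telescoping, Agent~1 earns
\[
\Ex v(x_0)+\sum_{t\ge0}\beta^t\,\Ex\Bigl[R^{\reg}(x_t,u_t,e_t)+\beta\sum_yv(y)P(y|x_t,u_t,e_t)-v(x_t)\Bigr].
\]
By \eqref{eq:span} and Lemma~\ref{lem:reg}(a), replacing $e_t$ by $\mu_*$ changes each expectation in the sum by at most $(L_1+\beta K_1K_{\Lip}/2)D=K_{\Lip}D$. The bracket then becomes $Q^*_{\mu_*}(x_t,u_t)-v(x_t)$. This is at most $0$ for every action, and at least $-\ell\kappa$ for $u_t=\pi(x_t)$. So a deviation gains at most $(2K_{\Lip}D+\ell\kappa)/(1-\beta)=\tau\kappa+\sigma_n$.\qed

\subsection{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

Both $Q_{l+1}$ and $L_\mu Q_l$ are bounded by $\Qm$, so we may assume $\eta\le2\Qm$. Then $s\coloneqq\Qm/(32T)$ is at most $\eta/6$.

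\emph{A net.} Call $u\in\sU$ a grid point if its first $d-1$ coordinates lie in $\{0,\frac1G,\dots,\frac{G-1}G\}$. By rounding down, every $u$ is within $2d/G$ of a grid point. For $f\in\F$, record which of the inequalities $f(x,u)\ge j\Qm/G$ hold, where $u$ is a grid point and $j$ is an integer with $-G<j\le G$. There are at most $2|\sX|G^d$ such inequalities. Two functions with the same record differ by at most $\Qm/G$ on the grid, and so by at most $(\Qm+4d\ell)/G\le s$ everywhere. Keep one function for each record. This gives a uniform $s$-net $\cN\subset\F$, and $|\cN|\le(3|\sX|G^d)^{V_\F}$ by Sauer's lemma.

\emph{The loss.} For one sample $(x,u,y)$, and for $f\in\F$ and $Q\in\F\cup\{0\}$, let
\[
\Phi(f,Q)\coloneqq w(x,u)\bigl(f(x,u)-R^{\reg}(x,u,\mu)-\beta Q_{\max}(y)\bigr)^2 .
\]
The residual is at most $2\Qm$ in absolute value, and $4\Qm^2w\le C$. So $0\le\Phi\le C$ and
\begin{equation}\label{eq:loss}
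|\Phi(f,Q)-\Phi(f',Q')|\le4\Qm\,w(x,u)\bigl(|f(x,u)-f'(x,u)|+\|Q-Q'\|_\infty\bigr).
\end{equation}
We have $\Ex[wg^2]=\|g\|_\nu^2$ for every $g$, and the regression target has conditional mean $L_\mu Q(x,u)$. Hence $\Ex\Phi(f,Q)-\|f-L_\mu Q\|_\nu^2$ does not depend on $f$.

\emph{The union bound.} For each $Q'\in\cN\cup\{0\}$, fix $f^\circ\in\F$ with $\zeta_0\coloneqq\|f^\circ-L_\mu Q'\|_\nu\le E(\F)+s$. For $f'\in\cN$, call the pair $(f',Q')$ \emph{bad} if $\zeta\coloneqq\|f'-L_\mu Q'\|_\nu\ge\zeta_0+\eta/2$. For a bad pair, $Z\coloneqq\Phi(f',Q')-\Phi(f^\circ,Q')$ satisfies
\[
|Z|\le C,\qquad\Ex Z=\zeta^2-\zeta_0^2\ge\eta^2/4,\qquad\Ex Z^2\le4C\|f'-f^\circ\|_\nu^2\le4C(\zeta+\zeta_0)^2 ,
\]
where the last bound uses \eqref{eq:loss}. Bernstein's inequality with $t=\Ex Z/2\le(\zeta+\zeta_0)^2/2$ gives
\[
\Pr\bigl(\bar Z\le\eta^2/8\bigr)\le\exp\Bigl(-\frac{N(\zeta-\zeta_0)^2}{4(8+\frac13)C}\Bigr)\le e^{-N/(134T)} .
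\]
There are at most $2|\cN|^2$ pairs. So, with probability at least $1-\delta$, every bad pair has $\bar Z>\eta^2/8$.

On this event, take $f'\in\cN$ and $Q'\in\cN\cup\{0\}$ within $s$ of $Q_{l+1}$ and $Q_l$, respectively. The sample average of $\Phi(Q_{l+1},Q_l)-\Phi(f^\circ,Q_l)$ is at most $0$ by the choice of $Q_{l+1}$. By \eqref{eq:loss}, passing to $f'$ and $Q'$ changes each of the two losses by at most $2Cs/\Qm=\eta^2/16$. Thus $\bar Z\le\eta^2/8$, so the pair is not bad, and
\[
\|Q_{l+1}-L_\mu Q_l\|_\nu\le\zeta+2s<E(\F)+3s+\eta/2\le E(\F)+\eta .
\]
This holds for all $l$ at once.\qed

\subsection{Proof of Lemma~\ref{lem:span}}\label{app:span}

Let $g\ge0$ be $2\ell$-Lipschitz in $u$, and suppose $g(x_0,u_0)\ge t$ with $0\le t\le4\ell$. Since $\sU$ has diameter $2$, for $0\le s\le t$ we have $g(x_0,\cdot)\ge s$ on the shrunken simplex $u_0+\frac{t-s}{4\ell}(\sU-u_0)\subset\sU$. Integrating over the level $s$ gives
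\begin{equation}\label{eq:spike}
\|g\|_\nu^2\ge\frac1{\xi_0^2}\int_0^t2s\Bigl(\frac{t-s}{4\ell}\Bigr)^{d-1}ds=\frac12\psi(t)^2 .
\end{equation}

The function $L_\mu Q-Q^*_\mu=L_\mu Q-L_\mu Q^*_\mu$ takes values between $c_-\coloneqq\beta\inf(Q-Q^*_\mu)$ and $c_+\coloneqq\beta\sup(Q-Q^*_\mu)$. So the $2\ell$-Lipschitz functions
\[
g_1\coloneqq(f-Q^*_\mu-c_+)^+,\qquad g_2\coloneqq(c_--f+Q^*_\mu)^+
\]
are bounded by the positive and the negative part of $f-L_\mu Q$, respectively. If the conclusion fails, then $\max g_1+\max g_2>2h$. Choose $t_i\in[0,\max g_i]$ with $t_1+t_2=2h\le4\ell$. By \eqref{eq:spike} and convexity of $\psi^2$,
\[
\|f-L_\mu Q\|_\nu^2\ge\tfrac12\psi(t_1)^2+\tfrac12\psi(t_2)^2\ge\psi(h)^2 ,
\]
contrary to the hypothesis.\qed

\subsection{Proof of Lemma~\ref{lem:const}}\label{app:const}

In $\R^{d-1}$ we have $m(\sU)=1/(d-1)!$, and an $l_1$-ball of radius $t$ has volume $(2t)^{d-1}m(\sU)$. For $t<1$, the ball centered at the vertex $(1,0,\dots,0)$ cuts from $\sU$ a simplex of volume $t(t/2)^{d-2}m(\sU)$, because one edge at that vertex has length $1$ and the others have length $2$. Hence $\alpha\le2^{3-2d}$, and
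\begin{equation}\label{eq:phi}
\phi(t)\coloneqq\Bigl(\frac t{(1-\beta)\Lambda}\Bigr)^d\le\frac{2t^d}{d\,\xi_0(2\ell)^{d-1}},
\qquad\text{so}\qquad\phi(t)^2\le\frac32\Bigl(\frac t\ell\Bigr)^{d-1}\psi(t)^2 .
\end{equation}

Put $h_0\coloneqq(1-\beta)\Delta\le\ell/2$ and $h_1\coloneqq(1-\beta)\varepsilon_1/2\le\min\{\ell/4,\Qm/2\}$. Then $E(\F)=\phi(h_0)$, $\eta=\phi(h_1)/4$ and $h=\frac{11}{12}h_0+\frac13h_1\le2\ell$. The inequalities
\[
\tfrac32\,2^{1-d}\le\bigl(\tfrac{11}{12}\bigr)^{d+1},\qquad\tfrac3{32}\,4^{1-d}\le\bigl(\tfrac13\bigr)^{d+1}
\]
hold at $d=2$, and hence for all $d\ge2$. With \eqref{eq:phi}, they give $E(\F)\le\psi(\frac{11}{12}h_0)$ and $\eta\le\psi(\frac13h_1)$. Since $\psi$ is superadditive,
\[
E(\F)+\eta\le E(\F)+\psi(h_1/3)\le\psi(h).
\]

It remains to compare the sample sizes. By \eqref{eq:phi} and $C\ge4\Qm^2$,
\[
\sqrt T\ge\frac{8\Qm}{\phi(h_1)}\ge\frac{8d\,\xi_0\Qm\ell}{h_1^2}\ge\max\Bigl\{64\,d\,\xi_0,\ \frac{32\,d\ell}{\Qm}\Bigr\}.
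\]
It follows that $3|\sX|\le3\xi_0^2\le T$, that $G\le32T+4T^{3/2}+1\le T^2$, and that $134(4d+2)\le2T$. Therefore
\[
m_0(\eta,\delta)\le134(4d+2)\,T\ln\frac{2T^{V_\F}}\delta\le2T^2\ln\frac{2T^{V_\F}}\delta\le m_1(\varepsilon_1,\delta,L),
\]
where the last step substitutes $C(2\Lambda/\varepsilon_1)^{2d}=T/16$ into the definition of $m_1$.\qed

\end{document}
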